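# Inverse Generalized Maximum Flow Problems with Modified Gain Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tayyebi and Deaconu studied how to change arc capacities so that a given generalized flow becomes maximum. They proposed, as future work, the version in which the gain factors are changed instead. This paper classifies the complexity of that version. Feasibility and the max-type distances are handled in polynomial time, the $l_\infty$ norm to any prescribed precision. For every fixed integer $p\ge1$, deciding whether some modification has $l_p$ cost strictly below a given number is complete for the existential theory of the reals ($\exists\mathbb R$), and deciding whether a given modification is optimal is $\forall\mathbb R$-complete. Both statements hold with unit weights and no bounds on the changes. For $p\ge2$ they hold for the zero flow, where the task is to remove arbitrage from a table of exchange rates. For $p=1$ the threshold problem for the zero flow is NP-complete. We also find a sharp boundary for the zero flow and $p\ge2$. If each gain must keep a fixed rational fraction $\theta$ of its value, then testing optimality is polynomial for $\theta\ge1/p$ and $\forall\mathbb R$-complete for every $\theta<1/p$.

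**Keywords:** generalized maximum flow; inverse optimization; gain factors; existential theory of the reals; arbitrage

## 1. Introduction

An arc of a generalized network multiplies the flow that enters it by a *gain factor*, such as the efficiency of a line or a rate of exchange [1]. A maximum flow in such a network can be found in strongly polynomial time [2,3].

An inverse problem starts from a feasible solution and asks for the smallest change of the data that makes it optimal [4]. For a linear program, the difficulty depends on which data may change. Changing the objective under the $l_1$ or $l_\infty$ norm gives another linear program [5]. Changing the capacities of a minimum cost flow problem is NP-hard under $l_1$ [6]. Tayyebi and Deaconu [7] treated capacity changes for generalized maximum flows. They gave a polynomial algorithm for the max-type distances, proved NP-hardness for the sum-type distances, and formulated the problem as a zero-one linear program. Their paper closes by proposing that the gain factors be modified, since this is what the restoration of a network does.

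Gain factors are entries of the constraint matrix, and less is known about inverse problems of that kind. Chan and Kaw [8] solve several models in which the objective may be chosen together with the matrix, a freedom that is absent here. The cost of a gain modification is a sum of powers of ratios, and sum-of-ratios problems are known to be NP-hard [9,10]. Fülöp [11] studied a related least-squares problem for pairwise comparison matrices and gave conditions under which it is convex in logarithmic coordinates.

We study the problem proposed in [7], which we denote by IGMFG. For positive arc weights $w$, the change from gains $\gamma$ to gains $\bar\gamma$ is measured by one of

$$\sum_a w(a)\,|\bar\gamma(a)-\gamma(a)|^p,\qquad \max_a w(a)\,|\bar\gamma(a)-\gamma(a)|, \tag{1}$$

$$\sum_{a:\ \bar\gamma(a)\ne\gamma(a)} w(a),\qquad \max_{a:\ \bar\gamma(a)\ne\gamma(a)} w(a). \tag{2}$$

We call these the $l_p$, $l_\infty$, $H_1$ and $H_\infty$ *costs*. Here $p$ is a fixed positive integer, and the $p$-th root is omitted. The *threshold problem* asks whether some feasible solution costs strictly less than a given rational $K$. The *optimality problem* asks whether a given rational feasible solution is optimal. Table 1 shows our results for the first problem.

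**Table 1.** Complexity of the threshold problem for IGMFG.

| Distance | Zero flow | Arbitrary flow |
|---|---|---|
| $l_\infty$, $H_\infty$ | polynomial | polynomial |
| $H_1$ | NP-complete | NP-complete |
| $l_1$ | NP-complete | $\exists\mathbb R$-complete |
| $l_p$, $p\ge2$ | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities. It lies between NP and PSPACE, and $\forall\mathbb R$ is the class of complements [12]. The main result is Theorem 7, which gives the three $\exists\mathbb R$ entries and the $\forall\mathbb R$-completeness of the corresponding optimality problems. To our knowledge, no inverse network flow problem was previously known to be complete for these classes.

The theorem separates gains from capacities. Unless $\mathrm{NP}=\exists\mathbb R$, these threshold problems have no polynomial-time reduction to mixed-integer linear programming, so the formulation in [7] has no analogue. Without any assumption, there are non-optimal solutions whose rational improvements all need exponentially many digits. Together with Theorem 6, the theorem also locates the point at which hardness begins. For the zero flow and the Euclidean norm, the problem is convex in logarithmic coordinates if no gain may drop below half of its value. Any smaller fixed fraction makes the optimality problem $\forall\mathbb R$-complete.

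The difficulty in the proof is that, for the zero flow, the objective has a very restricted form. Each term depends on one ratio of two node potentials, decreases with that ratio, and has a positive coefficient. We show that small subnetworks can nevertheless produce the terms $\pm y^2$, $\pm y^4$ and $\pm y^6$, up to an error of order $y^8$. Placing a quartic form at a degenerate critical point is an idea of Murty and Kabadi [13]. Taylor expansions were used in $\exists\mathbb R$-reductions by Miltzow and Schmiermann [14]. Our use of repeated squaring follows Schaefer and Štefankovič [15].

Section 2 states the optimality conditions. Section 3 defines IGMFG and treats its feasibility. Section 4 solves it under max-type distances, and Section 5 covers the sum-type cases that are combinatorial or convex. Section 6 builds the subnetworks, Section 7 proves the main theorem, and Section 8 concludes.

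## 2. The Generalized Maximum Flow

Let $G=(N,A,s,t,u,\gamma)$ be a network with $m$ arcs, source $s$, sink $t$, positive rational capacities $u$ and positive rational gains $\gamma$. A *flow* is a vector $f$ with $0\le f\le u$ and

$$\sum_{(i,j)\in A}\gamma(i,j)f(i,j)=\sum_{(j,k)\in A}f(j,k)\qquad\forall j\in N\setminus\{s,t\}. \tag{3}$$

Its value is the amount arriving at $t$ minus the amount leaving $t$. An arc is *idle* if $f=0$ on it, *saturated* if $f=u$, and *free* otherwise.

For each $(i,j)\in A$, the residual graph contains $(i,j)$ if $f(i,j)<u(i,j)$, and it contains $(j,i)$ if $f(i,j)>0$. Let $R$ be the set of nodes from which $t$ can be reached in this graph. The set $R$ does not depend on the gains. We use the following form of the standard optimality conditions.

**Theorem 1.** *A flow $f$ is maximum if and only if $s\notin R$ and there are potentials $\pi$, positive on $R$ and zero elsewhere, such that $\pi(t)=1$ and*

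$$\gamma(i,j)\pi(j)\le\pi(i)\quad\text{if } f(i,j)<u(i,j), \tag{4a}$$

$$\gamma(i,j)\pi(j)\ge\pi(i)\quad\text{if } f(i,j)>0. \tag{4b}$$

**Proof.** By complementary slackness, $f$ is maximum exactly when (4) has a real solution with $\pi(s)=0$ and $\pi(t)=1$ (see [1] or Theorem 2 of [7]). Each inequality says that the potential at the tail of a residual arc is at least a positive multiple of the potential at its head. Hence $\pi>0$ on $R$, and $s\notin R$.

Now reset $\pi$ to zero outside $R$. If the head of a residual arc lies in $R$, then so does its tail, and its inequality is unchanged. Otherwise the inequality only asks for a nonnegative potential at the tail. □

In particular, if $f=0$ and $s\notin R$, then $f$ is maximum exactly when no directed cycle inside $R$ has a product of gains greater than one.

## 3. The Inverse Problem with Modified Gain Factors

Let $f$ be a rational flow in $G$. We are given rational bounds $0\le\delta\le\gamma$ and $\alpha\ge0$, where entries of $\alpha$ may be infinite. IGMFG is the problem

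$$\min\ \mathrm{cost}(\bar\gamma), \tag{5a}$$

$$f\text{ is a maximum flow in }(N,A,s,t,u,\bar\gamma), \tag{5b}$$

$$\bar\gamma>0,\qquad\gamma-\delta\le\bar\gamma\le\gamma+\alpha. \tag{5c}$$

Condition (5b) includes the conservation equations (3) for $\bar\gamma$. The instance has *no bounds* if $\delta=\gamma$ and $\alpha=\infty$.

The *idle case* is the one in which $\delta=\alpha=0$ on every arc that carries flow. It arises when the gains of the arcs in use have been measured and only the others are uncertain. It includes every instance with $f=0$.

**Example 1.** Let $f=0$, let $s$ be isolated, and let the only cycle consist of two arcs of gain $g>1$ from which $t$ can be reached. An optimal solution gives these arcs gains $\rho$ and $1/\rho$. Its $l_2$ cost is

$$(g-\rho)^2+(g-1/\rho)^2=(\rho+1/\rho-g)^2+g^2-2.$$

For $g\le2$ the optimum is $\rho=1$. For $g=3$ there are two optima, $\rho=(3\pm\sqrt5)/2$, and both are irrational.

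Conditions (4) are bilinear in the gains and the potentials. However, all gains in the conservation equation of node $j$ are multiplied in (4) by the same potential $\pi(j)$. A substitution of the kind used by Charnes and Cooper [16] therefore makes the whole system linear.

**Theorem 2.** *For each arc $a$, let $I(a)\subseteq(0,\infty)$ be an interval that contains $\gamma(a)$. Its ends may be open or closed, and rational or infinite. In polynomial time, one can find a rational $\bar\gamma\in\prod_a I(a)$ satisfying (5b), or conclude that no real such vector exists. In particular, the feasibility of IGMFG can be tested in polynomial time.*

**Proof.** If $s\in R$, there is no solution. Otherwise, put $\pi=0$ outside $R$ and introduce a variable $z(i,j)$ for each arc with $j\in R$. Consider the system

$$\begin{aligned}
&\pi(t)=1,\qquad \pi(j)>0 &&\text{for } j\in R,\\
&z(i,j)\in\pi(j)\,I(i,j),\\
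&z(i,j)\le\pi(i) &&\text{if } f(i,j)<u(i,j),\\
&z(i,j)\ge\pi(i) &&\text{if } f(i,j)>0,\\
&\textstyle\sum_{(i,j)\in A} f(i,j)z(i,j)=\pi(j)\sum_{(j,k)\in A}f(j,k) &&\text{for } j\in R\setminus\{t\}.
\end{aligned} \tag{6}$$

It consists of weak and strict linear inequalities, so it can be solved in polynomial time. By Theorem 1, a suitable $\bar\gamma$ gives a solution with $z(i,j)=\bar\gamma(i,j)\pi(j)$.

Conversely, given a solution of (6), set $\bar\gamma(i,j)=z(i,j)/\pi(j)$ for $j\in R$ and keep all other gains. Conservation holds on $R$ by (6) and is unchanged outside $R$. Conditions (4) hold for the arcs entering nodes of $R$. If $j\notin R$, then (4a) is trivial. If also $f(i,j)>0$, then $i\notin R$, and (4b) reads $0\ge0$. □

For capacity changes, a negative cycle computation decides feasibility [7]. For gain changes, general linear programming cannot be avoided.

**Theorem 3.** *The solvability of an arbitrary rational system $Mx\ge b$ reduces in strongly polynomial time to the feasibility of IGMFG.*

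**Proof.** Put $\hat M=[M,-M,-b]$. The system is solvable exactly when $\hat M\lambda\ge0$ for some $\lambda>0$. Write $\hat M=P-P'$ with entrywise positive matrices, and let $P_k$ and $P'_k$ be their row sums.

Create a node $v_c$ for each column and nodes $a_k,b_k$ for each row. Add free arcs $(v_c,a_k)$, $(v_c,b_k)$, $(a_k,t)$ and $(b_k,t)$, with flows $P_{kc}$, $P'_{kc}$, $P_k$ and $P'_k$. Supply each $v_c$ by a saturated arc from $s$. All these arcs have gain one and no bounds. Finally, add idle arcs $(a_k,b_k)$ with the fixed gains $P'_k/P_k$.

The potentials $\lambda_c=\pi(v_c)$ can be any positive numbers. Conditions (3) and (4) then force $\pi(a_k)=(P\lambda)_k/P_k$ and $\pi(b_k)=(P'\lambda)_k/P'_k$, and they determine the gains of the free arcs. The only remaining conditions come from the idle arcs, and they say that $P\lambda\ge P'\lambda$. □

## 4. An Algorithm for IGMFG under Max-Type Distances

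A bound on a max-type cost restricts each gain separately. For $K\ge0$, let $I_K(a)$ be the set of values of $\bar\gamma(a)$ that satisfy (5c) and for which arc $a$ contributes at most $K$ to the cost. This is an interval containing $\gamma(a)$. Let TEST($K$) denote the procedure of Theorem 2 for these intervals.

> **Algorithm 1:** IGMFG under $H_\infty$ or $l_\infty$
>
> **Input:** An instance of IGMFG and, for $l_\infty$, a positive integer $k$.
>
> 1. Find a feasible solution by Theorem 2, and let $K_0$ be its cost. Stop if there is none.
> 2. For $H_\infty$, use binary search to find the least $K\in\{0\}\cup\{w(a):a\in A\}$ for which TEST($K$) succeeds.
> 3. For $l_\infty$, bisect $[0,K_0]$ with TEST until its length is at most $2^{-k}$.
> 4. Return the cheapest solution found.

**Theorem 4.** *Under $H_\infty$, Algorithm 1 returns an optimal solution in polynomial time. Under $l_\infty$, it returns a feasible solution within $2^{-k}$ of the infimum, in time polynomial in the input size and $k$. Both threshold problems are in P.*

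**Proof.** TEST($K$) succeeds exactly when a solution of cost at most $K$ exists. Step 2 makes $O(\log m)$ calls. The number $K_0$ has polynomial length, so Step 3 makes polynomially many calls on numbers of polynomial length. For a strict threshold $K>0$, one call suffices, with "less than $K$" in the definition of the intervals. □

## 5. IGMFG under Sum-Type Distances

We first treat the sum-type cases that have a combinatorial or a convex structure.

**Theorem 5.** *The threshold problem is NP-complete under $H_1$, and under $l_1$ in the idle case. Both problems are NP-hard for $f=0$, unit weights and no bounds.*

**Proof.** Under $H_1$, the set of modified arcs is a certificate, by Theorem 2.

Consider $l_1$ in the idle case, and take a feasible $\bar\gamma$ with potentials $\pi$. Give each idle arc $(i,j)$ inside $R$ the gain $\min\{\gamma(i,j),\pi(i)/\pi(j)\}$, and give all other arcs their original gains. This preserves feasibility and does not raise the cost. Let $B$ be the set of arcs that are still modified.

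Put $y=\log\pi$ on $R$ and consider the polyhedron defined by:

- $y_t=0$;
- $\gamma(i,j)-\delta(i,j)\le e^{y_i-y_j}\le\gamma(i,j)$ for $(i,j)\in B$;
- conditions (4), with the original gains, for the other arcs inside $R$.

Each of its points gives a feasible solution of cost $\sum_{(i,j)\in B}w(i,j)(\gamma(i,j)-e^{y_i-y_j})$. This function is concave and nonnegative. The polyhedron contains no line, since its constraints connect every node of $R$ to $t$. Hence the minimum is attained at a vertex ([17], Corollary 32.3.4). The tight constraints at a vertex contain a spanning tree of $R$. So each potential is a product of fewer than $|N|$ of the numbers $\gamma(a)$, $\gamma(a)-\delta(a)$ and their inverses. This gives a certificate of polynomial size.

For hardness, take an instance of the feedback arc set problem [18], consisting of a digraph and an integer $k$. Let $\tau$ be the least size of a feedback arc set. Give every arc the gain $k+2$, join every node to a new sink by an arc of gain one, add an isolated source, and put $f=0$.

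In any feasible solution, the arcs of the digraph whose new gain is at most one meet every cycle. Conversely, sufficiently small gains on a feedback arc set give a feasible solution. So the $H_1$ optimum is $\tau$, and the $l_1$ optimum lies between $(k+1)\tau$ and $(k+2)\tau$. The latter is below $(k+1)^2$ exactly when $\tau\le k$. □

**Theorem 6.** *Let $p\ge2$. In the idle case, suppose that the bounds force $\bar\gamma\ge\gamma/p$. Then every local optimum under $l_p$ is global, and the optimality problem is in P.*

**Proof.** In the idle case, (3) holds automatically. Conditions (4) are also automatic for arcs with an end outside $R$. In the variables $x_a=\log\bar\gamma(a)$ and $y_i=\log\pi(i)$, $i\in R$, the remaining constraints are linear with coefficients $0,\pm1$. Moreover,

$$\frac{d^2}{dx^2}\,|g-e^x|^p=p\,|g-e^x|^{p-2}e^x\,(pe^x-g), \tag{7}$$

which is nonnegative for $e^x\ge g/p$. So we minimize a differentiable convex function of $x$ over the projection of a polyhedron, and local optima are global.

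Given a rational feasible solution, compute rational potentials from (4). The active constraints are found by comparing rational numbers, and the gradient with respect to $x$ is rational. The solution is optimal exactly when no direction allowed by the active constraints has a negative derivative. This is a rational linear program. □

The next two sections show that neither theorem extends further. Theorem 5 cannot be extended to arbitrary flows under $l_1$ unless $\mathrm{NP}=\exists\mathbb R$, and the constant $1/p$ in Theorem 6 is sharp.

## 6. Gadgets with Prescribed Taylor Coefficients

Fix an integer $p\ge1$ and a rational $\theta$ with $0\le\theta<1/p$. We read $1/\theta$ as $\infty$ when $\theta=0$. All weights are one, and constants may depend on $p$ and $\theta$.

A *gadget* is a piece of a network, with rational data and a prescribed flow. It has two *terminals* $i,j$ and possibly some *inner nodes*. No flow enters a terminal. An inner node may have a fixed *export*, which counts as outflow in (3). The original gains satisfy (3) at the inner nodes.

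A *state* of the gadget consists of positive potentials and positive gains that satisfy (4) on its arcs and (3) at its inner nodes. Its cost is the $l_p$ cost of those gains. Each gadget has a rational *reference state* $(\pi^\circ,\gamma^\circ)$, with $\gamma^\circ>\theta\gamma$ and with $\pi^\circ=1$ at the terminals and at the exporting nodes. In any state, the *displacement* of node $v$ is $y_v=\log(\pi(v)/\pi^\circ(v))$.

Let $E(y)=\sum_d E_dy^d$ be a convergent power series with rational coefficients. The gadget has *profile* $E$ if the following hold.

- **(P1)** Every state whose displacements are all sufficiently small costs at least $E(y_i-y_j)$.
- **(P2)** For all small $(y_i,y_j)$, some state with these terminal displacements costs exactly $E(y_i-y_j)$. This state depends continuously on $(y_i,y_j)$ and is the reference state at $(0,0)$.

The *jet* of an even profile is the vector $(E_2,E_4,E_6)$.

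Exchanging the terminals turns $E(y)$ into $E(-y)$. Joining two gadgets in parallel adds their profiles. Hence any positive rational combination of profiles is a profile up to a positive integer factor. Such factors will not matter.

We need one more operation. The *fold* of a gadget consists of a new inner node $k$ and two copies of the gadget, one with terminals $k,i$ and the other with terminals $k,j$. We apply it only to gadgets whose arcs are all idle.

**Lemma 1.** *Let $E$ be the profile of a gadget with idle arcs, and suppose that $E_1=0$ and $E_2>0$. Put $\zeta=-3E_3/(2E_2)$. Then the fold has an even profile with jet*

$$\left(\frac{E_2}{2},\ \ \frac{E_4-E_2\zeta^2}{8},\ \ \frac{E_6+5E_5\zeta+6E_4\zeta^2+E_3\zeta^3}{32}\right). \tag{8}$$

**Proof.** Put $h=(y_i-y_j)/2$ and $z=y_k-(y_i+y_j)/2$. The profiles of the two copies add up to $E(z+h)+E(z-h)$. Near the origin this is strictly convex in $z$, and it is stationary at $z=h=0$. By the implicit function theorem, its local minimizer $z(h)$ is analytic with rational coefficients. By uniqueness, $z(h)$ is even. The minimum value therefore satisfies (P1) and (P2) and is even.

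For $z=O(h^2)$, half of the sum equals

$$E_0+E_2h^2+(E_2z^2+3E_3zh^2+E_4h^4)+(E_3z^3+6E_4z^2h^2+5E_5zh^4+E_6h^6)+O(h^8).$$

Thus $z(h)=\zeta h^2+O(h^4)$. The first bracket equals $E_2(z-\zeta h^2)^2+(E_4-E_2\zeta^2)h^4$, so the $O(h^4)$ part of $z(h)$ contributes only $O(h^8)$. Substituting $z=\zeta h^2$ and $h=y/2$ gives (8). □

**Lemma 2.** *There are a positive integer $\nu$ and six gadgets whose profiles are*

$$\mathrm{constant}\ \pm\ \nu y^d+O(y^8),\qquad d=2,4,6.$$

*They have no parallel or opposite arcs, and no arc joins their two terminals. For $p\ge2$, all their arcs are idle.*

**Proof.** It is enough to find finitely many gadgets of this shape, with even profiles, whose jets generate $\mathbb R^3$ as a convex cone. The jets are rational, so each signed unit vector is then a nonnegative rational combination of them. Clearing denominators and joining copies in parallel gives the six gadgets.

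**Case 1: $p=1$.** Choose a rational $\kappa>0$ with $4\kappa<1$ and $\theta(1+4\kappa)<1$. For $c\in\{2,3,4\}$ and $\sigma=\pm1$, take an inner node $k$ with export $1+c$. Add free arcs $(i,k)$ and $(j,k)$ with flows $1$ and $c$, and with gains $1+\sigma c\kappa$ and $1-\sigma\kappa$. In the reference state, all potentials and gains equal one.

Write $y=y_i-y_j$. In every state, (3) and (4) give

$$\bar\gamma(j,k)=\frac{1+c}{e^y+c},\qquad \bar\gamma(i,k)-\gamma(i,k)=-c\,\big(\bar\gamma(j,k)-\gamma(j,k)\big).$$

For small $y$, the cost is therefore a constant plus $\sigma(1+c)^2/(e^y+c)$. Join this gadget in parallel with a copy whose terminals are exchanged. The resulting profile is

$$\mathrm{constant}+\sigma\,\frac{c^2-1}{c}\cdot\frac1{1+\beta_cX},\qquad X=2\cosh y-2,\quad\beta_c=\frac{c}{(1+c)^2}.$$

Its coefficients of $X,X^2,X^3$ form a nonzero multiple of $(-\beta_c,\beta_c^2,-\beta_c^3)$. The three values $\beta_c$ are distinct and nonzero, so these vectors are linearly independent. Since $X=y^2+O(y^4)$, the three jets are independent too. Both signs $\sigma$ are available, so the cone is $\mathbb R^3$.

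**Case 2: $p\ge2$.** We allow parallel and opposite arcs at first and remove them in Step 3.

*Step 1: four basic profiles.* An idle arc $(i,j)$ with rational gain $g\in(1,1/\theta)$ and reference gain one has the profile

$$\psi_g(y)=(g-e^y)^p.$$

Let $P^g(y)=\psi_g(y)+\psi_g(-y)$. By (7), its quadratic coefficient has the sign of $p-g$. Since $1/\theta>p$, both signs occur. So there are even profiles $V$ and $V'$ with $V_2>0>V'_2$.

Next we find an even profile $W$ with $W_2=0$ and $W_4>0$. For $p=2$ and $p=3$, take $W=P^p$, which has $W_4=1$ and $W_4=3$, respectively. For $p\ge4$, let $\varepsilon=g-1$ tend to zero. Then

$$P^g_2\sim2\binom p2\varepsilon^{p-2},\qquad P^g_4\sim2\binom p4\varepsilon^{p-4}.$$

So $P^g_4/P^g_2\to+\infty$, and $W=V'+(|V'_2|/P^g_2)\,P^g$ works for small $\varepsilon$.

Finally we find a profile $U$ with $U_1=U_2=0$ and $U_3\ne0$. The quotient

$$\frac{\psi_g'''(0)}{\psi_g'(0)}=1-\frac{3(p-1)}{g-1}+\frac{(p-1)(p-2)}{(g-1)^2}$$

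is not constant in $g$. Choose rationals $g,\tilde g\in(1,p)$ at which its values differ. Then

$$\frac{\psi_g(y)}{|\psi_g'(0)|}+\frac{\psi_{\tilde g}(-y)}{|\psi_{\tilde g}'(0)|}$$

has no linear term, a positive quadratic term and a nonzero cubic term. Adding a positive multiple of $V'$ gives $U$.

*Step 2: the cone is $\mathbb R^3$.* Suppose that $\lambda=(\lambda_2,\lambda_4,\lambda_6)$ has a nonnegative inner product with the jets of $V$, $V'$, $W$ and the folds below. We show that $\lambda=0$.

Fold $W+\tau(V+\mu U)$, where $\tau,\mu>0$ are rational. Here $\zeta=-3\mu U_3/(2V_2)$ does not depend on $\tau$. As $\tau\to0$, the jet (8) tends to

$$\big(0,\ W_4/8,\ (W_6+6W_4\zeta^2)/32\big).$$

Letting $\mu\to\infty$ gives $\lambda_6\ge0$.

Now fold $U+\tau V$. Here $\zeta=-3U_3/(2\tau V_2)$. As $\tau\to0$, the jet is

$$\left(\frac{\tau V_2}{2},\ \ -\frac{9U_3^2}{32V_2}\,\tau^{-1}+O(1),\ \ -\frac{27U_3^4}{256V_2^3}\,\tau^{-3}+O(\tau^{-2})\right).$$

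The third entry dominates, so $\lambda_6\le0$, and hence $\lambda_6=0$. The second entry now gives $\lambda_4\le0$, while the jet of $W$ gives $\lambda_4\ge0$. Finally, $V$ and $V'$ give $\lambda_2=0$.

A convex cone in $\mathbb R^3$ that lies in no closed half-space is all of $\mathbb R^3$. Hence finitely many of these jets generate $\mathbb R^3$. Fix such a family of gadgets. By compactness of the unit sphere of vectors $\lambda$, small perturbations of their jets still generate $\mathbb R^3$.

*Step 3: removing parallel and opposite arcs.* Let $L$ be a large integer and put $\eta=L^{-2p}$. Replace each arc $(i,j)$ of gain $g$ by an idle path $i\to k\to j$ through its own new node. Give the two arcs the gains

$$g\,L^{1-p}\qquad\text{and}\qquad\big(1+(g-1)\eta\big)L^{p-1}.$$

The reference gains are $L^{1-p}$ and $L^{p-1}$, and $\pi^\circ(k)=L^{p-1}$. Both reference gains exceed $\theta$ times the original ones.

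Write $y=y_i-y_j$ and $y_k-y_j=\eta v$. For small displacements, the least cost of the path, multiplied by $L^{p(p-1)}$, is

$$\psi_g(y-\eta v)+\eta\left(g-1-\frac{e^{\eta v}-1}{\eta}\right)^p. \tag{9}$$

Its derivative in $v$, divided by $\eta$, is

$$-\psi_g'(y-\eta v)-p\left(g-1-\frac{e^{\eta v}-1}{\eta}\right)^{p-1}e^{\eta v}.$$

This expression is analytic in $(y,v,\eta)$ near the origin. It vanishes at $y=v=0$ for every $\eta$, and its $v$-derivative at the origin is $p(p-1)(g-1)^{p-2}>0$. So it has an analytic zero $v(y,\eta)$ with $v(0,\eta)=0$. For small $\eta>0$, the function (9) is strictly convex in $v$ near $y=v=0$, and this zero is its local minimizer.

Let $\psi_{g,\eta}(y)$ be the value of (9) at that zero. It is analytic in $(y,\eta)$, has rational coefficients for rational $\eta$, and satisfies

$$\psi_{g,0}=\psi_g,\qquad\psi_{g,\eta}'(0)=\psi_g'(0).$$

Up to the factor $L^{-p(p-1)}$, which is the same for all arcs, it is the profile of the path.

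The replacement thus keeps vanishing linear terms equal to zero, and it keeps even profiles even. For large $L$, positive quadratic terms stay positive, so Lemma 1 still applies to every fold in the family. The rescaled jets converge to the original ones as $L\to\infty$. A sufficiently large fixed $L$ completes the proof. □

## 7. Completeness for the Existential Theory of the Reals

We use two published results.

- **ETR-INV** is $\exists\mathbb R$-complete [19]. This problem asks whether a system of equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ has a solution with all variables in $[1/2,2]$.
- Let $h$ be a polynomial of degree at most four in $n\ge2$ variables, with integer coefficients of at most $b$ bits. If $h$ is positive on the ball $\|\xi\|_2^2\le16n$, then its minimum there is at least $2^{-b\,2^{O(n)}}$. This is a special case of the main theorem of [20].

The next lemma is a variant of known hardness results for polynomial inequalities [12,15]. We prove it because we need a quartic form with small coefficients.

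**Lemma 3.** *From an instance of ETR-INV, one can compute in polynomial time a quartic form $Q$ with polynomially bounded integer coefficients, such that $Q$ takes a negative value exactly when the instance is solvable.*

**Proof.** Express each condition $\xi\in[1/2,2]$ as $(4\xi-5)^2+\hat\xi^2=9$, with a new variable $\hat\xi$. Let $h$ be the sum of the squared residuals of all the equations. It has a real zero exactly when the instance is solvable. Wherever $h\le1$, all variables have absolute value at most four. So there is a polynomially bounded integer $M$ such that either $h$ has a zero or $h\ge2^{-2^M}$ everywhere.

Introduce variables $z=(z_1,\dots,z_M)$ and $\omega$. Put $z_0=1/16$, $e_i=z_i-z_{i-1}^2$ and $a_i=16^{-2^i}$. Define

$$F=h+3\sum_{i=1}^Me_i^2-z_M^2+\big(128(\|z\|_2^2+\omega^2)-1\big)^2.$$

We claim that

$$F\ge h-2a_M^2\quad\text{everywhere.} \tag{10}$$

If $\|z\|_2\ge1/8$, the last square is at least $(64\|z\|_2^2)^2\ge z_M^2$, and (10) follows. Otherwise,

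$$|z_i-a_i|\le|e_i|+\tfrac14|z_{i-1}-a_{i-1}|$$

for every $i$. The Cauchy–Schwarz inequality gives $(z_M-a_M)^2\le\frac{16}{15}\sum_i e_i^2$. Hence $z_M^2\le2a_M^2+3\sum_i e_i^2$, which proves (10).

If $h$ has no zero, then $F\ge0$, because $2a_M^2<2^{-2^M}$. If $h$ has a zero, take it, put $z_i=a_i$, and choose $\omega$ so that the last square vanishes. Then $F=-a_M^2<0$. Let $Q$ be the homogenization of $2^{16}F$. □

**Theorem 7.** *Fix an integer $p\ge1$ and a rational $\theta$ with $0\le\theta<1/p$. Under $l_p$, the threshold problem for IGMFG is $\exists\mathbb R$-complete and the optimality problem is $\forall\mathbb R$-complete. Testing local optimality is $\forall\mathbb R$-hard. These statements hold for instances with all of the following properties:*

1. *all weights are one;*
2. *the only bounds are $\bar\gamma\ge\theta\gamma$, so there are no bounds when $\theta=0$;*
3. *there are no parallel or opposite arcs;*
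4. *all numerators and denominators in the input are polynomially bounded;*
5. *if $p\ge2$, then $f=0$.*

**Proof.** By Theorem 1, the existence of a solution of cost below $K$ is an existential sentence in $\bar\gamma$, $\pi$ and variables for the absolute values. This gives membership in $\exists\mathbb R$. Taking $K$ to be the cost of the given solution puts the optimality problem in $\forall\mathbb R$.

For hardness, let $Q(x_1,\dots,x_n)$ be the form from Lemma 3.

*A polynomial in differences.* The polarization identity

$$24\,\xi_1\xi_2\xi_3\xi_4=\sum_{I\subseteq\{1,2,3,4\}}(-1)^{|I|}\Big(\sum_{i\in I}\xi_i\Big)^4$$

lets us write $24Q(x)=\sum_kc_k\ell_k(x)^4$. The $c_k$ are polynomially bounded integers, and each $\ell_k$ is a sum of at most four variables, possibly repeated.

Create a terminal for each variable of $Q$, a terminal for each index $k$, and a terminal $o$. Let $y$ be a vector indexed by the terminals, with $y_o=0$. Let $x$ be its part indexed by the variables of $Q$, and let $\|y\|$ be its maximum norm. Put $\Lambda=1+8192\sum_kc_k^2$ and

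$$T(y)=2\sum_k\big(y_k-\ell_k(x)\big)^2+\sum_kc_ky_k^4+\Lambda\sum_vy_v^6.$$

Write $d_k=y_k-\ell_k(x)$. Since $|\ell_k(x)|\le4\|y\|$, we have $|y_k^4-\ell_k(x)^4|\le256\|y\|^3|d_k|$. Also,

$$2d_k^2-256|c_k|\,\|y\|^3|d_k|\ge-8192\,c_k^2\|y\|^6.$$

Summing over $k$ gives

$$T(y)\ge24Q(x)+\|y\|^6. \tag{11}$$

Using $y_o=0$ and $2y_ay_b=y_a^2+y_b^2-(y_a-y_b)^2$, write $T$ as a sum of $S$ terms of the form $\pm(y_a-y_b)^d$, with $a\ne b$ and $d\in\{2,4,6\}$. Terms may repeat, and $S$ is polynomially bounded.

*The network.* For each term, place the corresponding gadget of Lemma 2 between $a$ and $b$. Let $K$ be the total cost of the reference states. Then $K=O(S)$, and its denominator is bounded by a constant.

Only six kinds of gadget are used. So there are constants $r_0\le1$ and $C$ with the following properties. Property (P1) holds whenever all displacements are at most $r_0$ in absolute value. For $\|y\|\le r_0$, the sum of all profiles is

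$$K+\nu T(y)+\Delta(y),\qquad|\Delta(y)|\le CS\|y\|^8. \tag{12}$$

Choose $r$, the inverse of a polynomially bounded integer, so that $6r\le r_0$ and $CS(6r)^2\le1$. Add $s$, $t$ and the following arcs.

- Add an idle arc $(o,t)$ of gain one.
- If $p=1$, supply the outflow of each terminal by a saturated arc of gain one from $s$. Send each export to $t$ on a saturated arc of gain two. If $p\ge2$, leave $s$ isolated.
- For every gadget node $v\ne o$, add $J$ idle paths $v\to b\to o$ with gains $(1-r)\pi^\circ(v)$ and $1$. Also add $J$ idle paths $o\to b\to v$ with gains $(1-r)/\pi^\circ(v)$ and $1$. Each of these *guard paths* has its own middle node $b$.

Idle arcs have capacity one. The gains on the guard paths are at least some constant $c_0>0$. Take $J$ to be the least integer with $J(c_0r)^p>K$, which is polynomially bounded.

The instance has properties 1–5, and $R=N\setminus\{s\}$. Let $\gamma^\circ$ consist of the reference gains inside the gadgets and the original gains elsewhere.

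**Claim 1.** *The vector $\gamma^\circ$ is feasible and costs $K$. If $Q$ takes a negative value, then there are feasible solutions of cost below $K$ arbitrarily close to $\gamma^\circ$.*

**Proof of Claim 1.** For small $y$, put every gadget in its state from (P2), and keep all other gains. Set $\pi(t)=\pi(o)=1$ and $\pi(s)=0$. Give the middle node of each guard path the potential of the last node of that path.

The second arc of each guard path satisfies (4a) with equality, as does $(o,t)$. The first arcs of the guard paths, the supply arcs and the export arcs satisfy (4) strictly at $y=0$, and hence for all small $y$. Conservation holds at every node. The bounds hold by continuity, because $\gamma^\circ>\theta\gamma$. So the solution is feasible and its cost is (12). For $y=0$ it is $\gamma^\circ$.

If $Q(x^*)<0$, take $x=\tau x^*$ and $y_k=\tau\ell_k(x^*)$. The cost is $K+24\nu\tau^4Q(x^*)+O(\tau^6)$, which is below $K$ for small $\tau>0$. □

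**Claim 2.** *If a feasible solution costs less than $K$, then its cost is at least $K+24\nu Q(x)$ for some $x\in[-1,1]^n$.*

**Proof of Claim 2.** Take potentials from Theorem 1 and divide them by $\pi(o)$. Together with the gains, they give a state of every gadget, with $y_o=0$.

Suppose that $y_v<-6r$ for some gadget node $v$. By (4a), the product of the new gains on a guard path from $v$ to $o$ is at most $\pi^\circ(v)e^{y_v}$. Since $1-r\ge e^{-2r}$, this is at most $e^{-4r}$ times the original product. So one of the two gains has been multiplied by at most $e^{-2r}\le1-r$, at a cost of at least $(c_0r)^p$. The $J$ paths together cost more than $K$, a contradiction. The paths from $o$ to $v$ exclude $y_v>6r$ in the same way.

Thus all displacements are at most $6r\le r_0$ in absolute value. By (P1), (12) and (11), the cost is at least

$$K+24\nu Q(x)+\nu\|y\|^6-CS\|y\|^8\ \ge\ K+24\nu Q(x).\qquad\square$$

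By the two claims, the following statements are equivalent: $Q$ takes a negative value; some solution costs less than $K$; $\gamma^\circ$ is not optimal; $\gamma^\circ$ is not locally optimal. Lemma 3 completes the proof. □

Theorems 6 and 7 together give the exact boundary.

**Corollary 1.** *Fix an integer $p\ge2$ and a rational $\theta\in[0,1]$. Consider IGMFG under $l_p$, with $f=0$ and the bounds $\bar\gamma\ge\theta\gamma$. The optimality problem is in P if $\theta\ge1/p$, and it is $\forall\mathbb R$-complete if $\theta<1/p$.*

A *table of exchange rates* assigns a positive rate to each ordered pair of distinct currencies. It is *arbitrage-free* if the product of the rates around every cycle is at most one.

**Corollary 2.** *Given a rational table and a rational $K$, it is $\exists\mathbb R$-complete to decide whether some arbitrage-free table lies at squared Euclidean distance less than $K$ from it.*

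**Proof.** A table is arbitrage-free exactly when it has positive potentials satisfying (4a). This gives membership. For hardness, take the construction with $p=2$ and $\theta=0$, and delete $s$ and $t$. Give each missing pair $(i,j)$ the rate $\pi(i)/(2\pi(j))$, where $\pi$ is the potential used for $\gamma^\circ$ in Claim 1. Near $\gamma^\circ$ the new arcs need no change, so Claim 1 still holds. They can only add cost, so Claim 2 holds as well. □

**Corollary 3.** *Fix $p$ and $\theta$ as in Theorem 7. For every $M$, there is an instance of size polynomial in $M$, with properties 1–5, and a non-optimal rational solution of size polynomial in $M$, such that every cheaper rational solution needs $\Omega(2^M)$ bits.*

**Proof.** Apply the construction to the solvable system $\xi=1$, with a chain of length $M$ in Lemma 3. By Claim 1, $\gamma^\circ$ is not optimal. By (10), $Q\ge-2^{17}a_M^2$ on $[-1,1]^n$. So, by Claim 2, any cheaper solution improves on $K$ by at most $24\nu\,2^{17}\,2^{-2^{M+3}}$.

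For a rational solution, this improvement is a positive rational number. The length of its denominator is at most a constant times the total length of the solution and the instance. That total is therefore $\Omega(2^M)$, while the instance has polynomial length. □

## 8. Conclusions

We have classified the gain factor version of the inverse generalized maximum flow problem, proposed in [7], under the four distances of that paper and under every $l_p$ norm with fixed integer $p$. The max-type problems remain polynomial, although feasibility alone is as hard as solving linear inequalities. The $l_p$ problems are complete for the existential theory of the reals. For the zero flow, this happens for every $p\ge2$ as soon as gains may fall to a fixed fraction below $1/p$ of their values, while the case $p=1$ stays in NP.

Our reduction uses the strict inequality in the threshold problem. It does not show $\exists\mathbb R$-hardness of the question whether the cost can be made *at most* $K$. It also gives no lower bound on approximation ratios, because its gaps can be doubly exponentially small. For the zero flow and the Euclidean norm, it would be interesting to know whether the set of optimal solutions can have arbitrary semialgebraic topology.
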